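# A Constant-Factor Larger Crowd and a Slightly Larger Budget Replace Knowledge of Costs: Truthful-in-Expectation Crowdsensing for Arbitrary Monotone Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract—** A crowdsensing platform that does not know its users' costs must spend part of its budget on incentives. Existing budget feasible mechanisms bound the resulting loss under assumptions on the valuation, such as submodularity. We show that a larger crowd and a small budget margin remove the loss for every monotone valuation. For each $\varepsilon\in(0,1)$, we construct a prior-free mechanism that is truthful in expectation, and is individually rational and within its budget $G$ in every outcome. Its valuation stochastically dominates that of a platform that knows all costs, has budget $(1-\varepsilon)G$, and reaches each user independently with probability $\varepsilon^2/4000$. This probability depends on neither the number of users nor the valuation. The mechanism does not run in polynomial time. When the platform only has to meet a given sensing requirement, a simple auction achieves the comparison with probability $\varepsilon$ in place of $\varepsilon^2/4000$, using one cost minimization per user. We prove that this second trade-off is exactly optimal.

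**Index Terms—** Mobile crowdsensing, budget feasible mechanism, crowd size, Bulow–Klemperer theorem, complementarities.

## I. INTRODUCTION

A mobile crowdsensing platform buys measurements from smartphone users whose costs are private. With a fixed budget, it generally obtains less than an *omniscient* platform, which knows the costs and pays exactly those. It is natural to expect that attracting more users closes this gap.

Song, Shah-Mansouri, and Wong [1] expressed this idea through the *crowd factor* $\theta=1-V^{\max}/V(\mathcal S)$. Here $V(\mathcal S)$ is the valuation of the winners and $V^{\max}$ is the largest valuation of a single user. For submodular valuations, the approximation ratio they give for their mechanism ABSee tends to $\frac{2e}{e-1}$ as $\theta\to1$.

However, $\theta$ is large only when there are many *winners*. If every cost is at least $c_{\min}$ and the budget is $G$, then $\theta\le1-c_{\min}/G$ no matter how many users bid. The crowd factor therefore does not tell us what additional *participants* are worth.

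Two barriers limit the usual analysis. First, even for additive valuations and negligible users, no truthful mechanism has a ratio below $\frac e{e-1}$ [2]. Second, many measures of sensing quality have complementarities, and for general valuations no constant ratio is possible (see [3] and Theorem 5).

We ask instead, in the spirit of Bulow and Klemperer [4], how much larger a crowd must be for a truthful platform to do as well as an omniscient one. Our contributions are as follows.

- *Arbitrary valuations:* We design a mechanism, RIVAL, for every monotone valuation. It is truthful in expectation and never exceeds its budget $G$. Its valuation stochastically dominates the omniscient optimum with budget $(1-\varepsilon)G$ on a random $\varepsilon^2/4000$ fraction of the users (Theorem 4). It needs no prior and no bound on individual contributions, but it does not run in polynomial time.
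- *Payment minimization:* For a given sensing requirement, we design a simple auction, TICKET, with the same incentive and budget properties. It meets the requirement at least as often as an omniscient platform with an $\varepsilon$ fraction of the users and budget $(1-\varepsilon)G$. Whenever that platform succeeds, TICKET pays at most $\varepsilon G$ more (Theorem 1). This addresses a direction left open in [1].
- *Optimal trade-off:* No prior-free mechanism achieves either comparison with a fraction larger than $\varepsilon$ (Theorem 5). For a given requirement and a Poisson crowd from an unknown population, $R$ times the crowd and $\beta$ times the budget always suffice if and only if $1/R+1/\beta\le1$.

Section II reviews earlier work, and Section III gives the model. Section IV describes the mechanisms, and Section V analyzes them. Section VI proves the lower bound, and Section VII concludes.

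## II. RELATED WORK

Singer [3] introduced budget feasible mechanisms. The ratio for submodular valuations has been improved repeatedly, for example in [5], [6], and is now below 4 [7]. Anari *et al.* [2] determined the optimal ratio for additive valuations in large markets. XOS and subadditive valuations are studied in [8], [9]. These works use a benchmark computed on the same crowd and restrict the valuation. Our benchmark is weaker, so we do not improve their ratios. In exchange, we obtain ratio 1 for all monotone valuations, as shown in Table I.

**TABLE I. GUARANTEES AND BENCHMARKS**

| Mechanism | Valuation | Benchmark | Ratio |
|---|---|---|---|
| ABSee [1] | Submodular, $\theta\to1$ | Same crowd and budget | $\frac{2e}{e-1}$ |
| [6] | Submodular, large market | Same crowd and budget | $1+\frac e{e-1}$ |
| [2] | Additive, large market | Same crowd and budget | $\frac e{e-1}$ |
| RIVAL | Any monotone | $\Theta(\varepsilon^2)$ of the crowd, budget $(1-\varepsilon)G$ | 1 |

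Bulow and Klemperer [4] showed that one extra bidder is worth at least as much as knowledge of a regular prior. Extensions include [10], [11]. The closest in spirit to our work is that of Babaioff *et al.* [12], who match the full-information optimum of a two-sided market by adding buyers. These results concern quasi-linear objectives in structured markets. We know of no earlier result of this kind for a hard budget and arbitrary valuations. For payment minimization on a fixed set of sellers, truthful mechanisms can overpay by a factor linear in the team size [13], [14].

Several of our tools have precedents. TICKET implements Vickrey–Clarke–Groves payments in expectation through a random bonus. Random rebates were used to implement truthful payments in [15], [16]; ours is chosen so that it always fits in the budget. Letting two groups set each other's targets comes from the sampling auction of Fiat *et al.* [17]. We also use the payment formula of [18], [19] and the differentiation argument behind Russo's formula [20]. Our lower bound, like that of [2], is an equal-revenue argument.

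## III. SYSTEM MODEL

### A. Auction Framework

The set of users is $\mathcal N=\{1,\dots,N\}$. User $n$ has a private cost $c_n\ge0$ and bids $b_n\ge0$. The platform has budget $G>0$. A randomized mechanism selects winners $\mathcal S$ and payments $p_n$. A winner's utility is $p_n-c_n$. Other users receive nothing and have utility zero.

### B. Quality of Sensing

The valuation is any publicly known non-decreasing function $V:2^{\mathcal N}\to\mathbb R_{\ge0}$ with $V(\emptyset)=0$. For example, suppose that user $n$ senses the tasks in $\Gamma_n$ with noise variance $q_n$. Task $k$ is then estimated with precision
$$J_k(\mathcal S)=\sum_{n\in\mathcal S:\,k\in\Gamma_n}1/q_n .$$
The valuation in [1] is $\sum_k\mu_k\log(1+J_k(\mathcal S))$, which is submodular. Our model also covers the worst precision $\min_kJ_k(\mathcal S)$ and the number of tasks that reach a required precision. Neither is subadditive in general.

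### C. Problem Formulation

We call a mechanism *admissible* if it has the following properties.

- **Truthfulness in expectation:** Whatever the others bid, $b_n=c_n$ maximizes the expected utility of user $n$.
- **Individual rationality:** In every outcome, each winner receives at least its bid.
- **Budget feasibility:** In every outcome, $\sum_np_n\le G$.

For $\mathcal K\subseteq\mathcal N$, the omniscient optimum with budget $B$ is
$$\mathrm{opt}(\mathcal K,B)=\max\Big\{V(\mathcal O):\mathcal O\subseteq\mathcal K,\ \sum_{n\in\mathcal O}c_n\le B\Big\}.$$

**Definition 1.** *An $\alpha$-sample is a random subset of $\mathcal N$ that contains each user independently with probability $\alpha$.*

We seek an admissible mechanism that matches $\mathrm{opt}(\mathcal K,(1-\varepsilon)G)$ for an $\alpha$-sample $\mathcal K$. Posting random prices from a geometric grid does this with $\alpha$ of order $\varepsilon/\log(N/\varepsilon)$. The difficulty is to make $\alpha$ independent of $N$.

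## IV. BUDGET FEASIBLE MECHANISMS

### A. Meeting a Given Requirement

Consider a budget $B$, a pool $\mathcal A$ of users, and any family $\mathcal Q$ of *qualified* sets. Each user in the pool has a price $a_n\ge0$ and a ticket $t_n\in[0,1]$. The *charge* of a set is
$$T(\mathcal S)=\sum_{n\in\mathcal S}a_n+B\max_{n\in\mathcal S}t_n,\qquad T(\emptyset)=0. \tag{1}$$
A set is *affordable* if its charge is at most $B$. Ties between sets are broken by a fixed order.

> **Algorithm 1: Ticket rule**
>
> 1. If $\mathcal A$ has no affordable qualified subset, select nobody.
> 2. Otherwise, select a qualified subset of minimum charge.
> 3. Pay each winner its price. Pay the winner $n$ with the largest ticket an additional bonus $Bt_n$.

The total payment equals the charge of the selected set. We write
$$\Phi=\min\Big\{B,\ \min_{\mathcal S\in\mathcal Q,\ \mathcal S\subseteq\mathcal A}T(\mathcal S)\Big\}. \tag{2}$$
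TICKET is Algorithm 1 with $\mathcal A=\mathcal N$, $B=G$, $a_n=b_n$, and independent uniform tickets.

*Walk-through example:* Let $G=30$, let the bids be $(4,6,3,10)$, and let the tickets be $(0.1,0.7,0.2,0.3)$. Suppose that the minimal qualified sets are $\{1,2\}$, $\{2,3\}$, and $\{3,4\}$. Their charges are 31, 30, and 22. Users 3 and 4 win, with $p_3=3$ and $p_4=10+9=19$.

Now let $c_4=10$ and average over $t_4$. Bidding 10, user 4 wins when $t_4\le17/30$ and has expected utility $\int_{0.2}^{17/30}30t\,dt\approx4.22$. Bidding either 7 or 13 gives about $4.07$.

### B. Maximizing the Valuation

To maximize $V$, the platform needs a target valuation that the winners cannot manipulate. Two disjoint pools could set targets for each other. This fails when a high valuation requires a few particular users, because they cannot belong to both pools.

We therefore place a small fraction of the users in both pools. Expensive users enter through posted prices. Inexpensive users enter at their bids, and a separate lottery repairs their incentives.

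Fix $\varepsilon\in(0,1)$ and let
$$B=(1-\varepsilon/2)G,\qquad\kappa=\varepsilon G/10,\qquad\sigma=\varepsilon/1000.$$

> **Algorithm 2: RIVAL**
>
> *Main auction*
>
> 1. Draw $r_1,r_2$ independently and uniformly from $[1/8,1/4]$. Given these, assign each user independently to *class 1*, *class 2*, *shared*, or *posted*, with probabilities $r_1$, $r_2$, $\sigma$, and $1/4$. The remaining users are *idle*.
> 2. For each user, independently draw a uniform ticket $t_n\in[0,1]$ and a uniform offer $\pi_n\in[0,G]$.
> 3. For $j=1,2$, form a pool $\mathcal A_j$. It contains the class-$j$ users and the shared users with $b_n\le\kappa$, each with price $b_n$ and ticket $t_n$. It also contains the posted users with $b_n\le\pi_n$, each with price $\pi_n$ and ticket 0.
> 4. Let $v_j$ be the largest valuation of an affordable subset of $\mathcal A_j$.
> 5. Run Algorithm 1 on $\mathcal A_1$ with $\mathcal Q=\{\mathcal S:V(\mathcal S)\ge v_2\}$, and on $\mathcal A_2$ with $\mathcal Q=\{\mathcal S:V(\mathcal S)>v_1\}$. Pay the bonus only if its recipient is in class 1 or 2.
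>
> *Correction lottery*
>
> 6. Independently draw a set $\mathcal F$ satisfying (5) below. Each idle user $n\in\mathcal F$ also wins and is paid $w_n$.

Pool 1 makes a selection exactly when $v_1\ge v_2$, and pool 2 exactly when $v_2>v_1$. Hence the main auction pays at most $B$ and obtains valuation at least $\min\{v_1,v_2\}$.

We now define the lottery. Fix the bids of all users other than $n$. Let $x_n(b)$ be the probability that $n$ is shared and is selected in the main auction when it bids $b$. This function need not be monotone, so we set
$$y_n(b)=\sup_{b'\ge b}x_n(b'). \tag{3}$$
Then $y_n$ is non-increasing, is at most $\sigma$, and vanishes for $b>\kappa$. Each user is idle with probability $\lambda=3/8-\sigma\ge1/3$. Define
$$f_n=\frac{2y_n(b_n)-x_n(b_n)}{\lambda},\qquad w_n=b_n+\frac{2}{\lambda f_n}\int_{b_n}^\infty y_n(b)\,db, \tag{4}$$
with $w_n=0$ if $f_n=0$. We have $f_n\in[0,1]$. Since $\lambda f_n\ge y_n(b_n)$, we also have $w_n\le2\kappa$.

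The random set $\mathcal F$ must satisfy
$$\Pr(n\in\mathcal F)=f_n\ \text{ for all }n,\qquad\sum_{n\in\mathcal F}w_n\le\sum_nf_nw_n+2\kappa\ \text{ always}. \tag{5}$$
Such a set exists by a standard rounding argument. The vector $\mathbf f$ lies in the polytope $\{\mathbf z\in[0,1]^N:\mathbf w\cdot\mathbf z\le\mathbf w\cdot\mathbf f\}$, whose vertices have at most one fractional coordinate. Draw a vertex with mean $\mathbf f$, and round that coordinate at random without changing its mean.

## V. MECHANISM ANALYSIS

### A. Properties of TICKET

**Lemma 1.** *In Algorithm 1, fix $\mathcal Q$, the pool, and the prices and tickets of all users other than $n$. Let $a_n=b_n$, let $t_n$ be uniform on $[0,1]$, and let $\Phi^-$ be the value of (2) without $n$. Then the expected bonus of $n$ is $\Phi^--\mathbb E\Phi$, and bidding $c_n$ maximizes its expected utility.*

*Proof.* Write $\Phi(b,t)$ for (2) when $b_n=b$ and $t_n=t$. Regard selecting nobody in Step 1 as an option with charge $B$. The rule then always chooses an option of minimum charge.

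Fix $b$. The charge of each option is continuous and piecewise affine in $t$. Its slope is $B$ where the option contains $n$ and $n$ holds its largest ticket, and is zero elsewhere. Except at finitely many $t$, all charges are locally affine, and any two that agree at $t$ agree near $t$. At all other points, $\partial_t\Phi$ is therefore the slope of the chosen option, and the bonus of $n$ equals $t\,\partial_t\Phi(b,t)$.

At $t=1$, every set containing $n$ has charge at least $B$, so $\Phi(b,1)=\Phi^-$. Integration by parts gives the expected bonus
$$\int_0^1t\,\partial_t\Phi(b,t)\,dt=\Phi^--\int_0^1\Phi(b,t)\,dt .$$
The expected utility of bidding $b$ is thus
$$\Phi^--\int_0^1\big[\Phi(b,t)+(c_n-b)\mathbf 1\{n\text{ wins}\}\big]\,dt .$$
The bracket is the charge of the chosen option evaluated at the price $c_n$. It is at least $\Phi(c_n,t)$, with equality when $b=c_n$. ∎

**Theorem 1.** *TICKET is admissible for every family $\mathcal Q$. For $\alpha\in[0,1]$, let $\mathcal K_\alpha=\{n:t_n\le\alpha\}$, which is an $\alpha$-sample. Under truthful bidding, whenever $\mathcal K_\alpha$ contains a qualified set of cost $C\le(1-\alpha)G$, TICKET selects a qualified set and pays at most $C+\alpha G$.*

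*Proof.* Lemma 1 gives truthfulness. Winners receive at least their bids, and the total payment is at most $G$. The qualified subset of $\mathcal K_\alpha$ has charge at most $C+\alpha G\le G$, and the selected set has no larger charge. ∎

TICKET has no parameter, so Theorem 1 holds for all $\alpha$ at once. The proof also works for any tie-breaking rule. It therefore suffices to compute a cheapest qualified subset of each of the $N$ prefixes in ticket order. In particular, TICKET runs in polynomial time whenever this cost minimization does.

### B. Properties of RIVAL

**Theorem 2.** *RIVAL is truthful in expectation and individually rational.*

*Proof.* Each winner receives at least its bid, by Step 3 and (4). For truthfulness, we split the expected utility of user $n$ according to its class and show that $b_n=c_n$ maximizes each part.

*Case 1: $n$ is in class 1 or 2.* It belongs to one pool only, and the target of that pool depends on neither its bid nor its ticket. Lemma 1 applies.

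*Case 2: $n$ is posted.* Its bid affects the main auction only through the test $b_n\le\pi_n$. Passing the test gives utility $\pi_n-c_n$ or zero, and failing gives zero. A truthful bid passes exactly when $\pi_n\ge c_n$.

*Case 3: $n$ is shared or idle.* By (4), these two classes together contribute
$$(b_n-c_n)x_n(b_n)+\lambda f_n(w_n-c_n)=2(b_n-c_n)y_n(b_n)+2\int_{b_n}^\infty y_n(b)\,db .$$
This also holds when $f_n=0$, because then $y_n(b_n)=0$. The function $y_n$ is non-increasing and is determined by the other bids. The right side is therefore maximized at $b_n=c_n$. ∎

Budget feasibility rests on the following bound, which is the main step of the analysis.

**Lemma 2.** *For every valuation and every bid vector,*
$$\sum_{n\in\mathcal N}\Big(b_ny_n(b_n)+\int_{b_n}^\infty y_n(b)\,db\Big)\le48\sigma B .$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *RIVAL is budget feasible.*

*Proof.* By (4) and Lemma 2,
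$$\sum_nf_nw_n\le(2/\lambda)\,48\sigma B\le0.288\,\varepsilon G .$$
By (5), the lottery always pays at most $0.288\,\varepsilon G+0.2\,\varepsilon G<\varepsilon G/2$. The main auction pays at most $(1-\varepsilon/2)G$. ∎

### C. Valuation Analysis

**Theorem 4.** *Let $\varepsilon\in(0,1)$ and $\alpha=\varepsilon^2/4000$. For every monotone valuation and every cost vector, a truthful run of RIVAL can be coupled with an $\alpha$-sample $\mathcal K$ so that its winners $\mathcal S$ always satisfy*
$$V(\mathcal S)\ge\mathrm{opt}\big(\mathcal K,(1-\varepsilon)G\big).$$
*In particular, the inequality holds for every quantile and in expectation.*

*Proof.* Define $\mathcal K$ as follows.

- If $c_n\le\kappa$, include $n$ when it is shared and $t_n\le\varepsilon/4$.
- If $\kappa<c_n\le(1-\varepsilon)G$, include $n$ when it is posted and $\pi_n\in[c_n,c_n+4\alpha G]$. This interval lies in $[0,G]$.
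- Include each remaining user by an independent coin of probability $\alpha$.

Given $r_1,r_2$, these events are independent and each has probability $\alpha$. Hence $\mathcal K$ is an $\alpha$-sample.

Let $\mathcal O\subseteq\mathcal K$ attain $\mathrm{opt}(\mathcal K,(1-\varepsilon)G)$. It contains no user of the third kind, so it lies in both pools. It contains at most $G/\kappa=10/\varepsilon$ users of the second kind. Therefore
$$T(\mathcal O)\le(1-\varepsilon)G+\frac{10}{\varepsilon}\cdot4\alpha G+\frac{\varepsilon B}{4}\le(1-0.74\,\varepsilon)G\le B .$$
Thus $\mathcal O$ is affordable in both pools, and the main auction obtains at least $\min\{v_1,v_2\}\ge V(\mathcal O)$. The winners of the lottery cannot lower the valuation. ∎

### D. Crowd Size and Crowd Factor

A *Poisson crowd of size $\nu$* has a Poisson number of users with mean $\nu$. Each user independently draws a public attribute, such as $(\Gamma_n,q_n)$, together with a private cost. Their joint distribution, called the *population*, is arbitrary and unknown to the mechanism. The valuation is a fixed monotone function of the winners' attributes.

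**Corollary 1.** *Consider an omniscient platform with a Poisson crowd of size $\nu$ and budget $(1-\varepsilon)G$. For every population:*

*(a) For each given target $v$, TICKET with $\mathcal Q=\{\mathcal S:V(\mathcal S)\ge v\}$, crowd size $\nu/\varepsilon$, and budget $G$ reaches $v$ at least as often as that platform.*

*(b) RIVAL with crowd size $4000\,\nu/\varepsilon^2$ and budget $G$ does so for all $v$ simultaneously.*

*Proof.* An $\alpha$-sample of a Poisson crowd of size $\nu/\alpha$ is a Poisson crowd of size $\nu$. Apply Theorems 1 and 4. ∎

For submodular valuations, including that of [1], we can also compare at equal budgets.

**Corollary 2.** *In Theorem 4, suppose that $V$ is submodular. Whenever $\mathrm{opt}(\mathcal K,G)>0$, let $\theta=1-\max_{n\in\mathcal K}V(\{n\})/\mathrm{opt}(\mathcal K,G)$ be the crowd factor of the omniscient solution. Then*
$$V(\mathcal S)\ge(\theta-\varepsilon)\,\mathrm{opt}(\mathcal K,G).$$

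*Proof.* Let $\mathcal O$ attain $\mathrm{opt}(\mathcal K,G)$, and let $C$ be its cost. Weight its members by their marginal contributions in a fixed order. By submodularity, every subset of $\mathcal O$ has valuation at least its weight.

Remove members of positive cost, in increasing order of weight per cost, until the removed cost is at least $\varepsilon C$. The removed users other than the last have total weight at most $\varepsilon V(\mathcal O)$. The last has weight at most $(1-\theta)V(\mathcal O)$. The remaining set costs at most $(1-\varepsilon)G$, so Theorem 4 applies. ∎

## VI. PERFORMANCE LIMITS

**Theorem 5.** *Let $\alpha,\gamma\in(0,1]$ and $\delta\in(0,1)$.*

*(a) There is a monotone $\{0,1\}$-valued valuation with the following property. For every admissible mechanism, some cost vector satisfies*
$$\Pr\big(\mathrm{opt}(\mathcal K,\gamma G)=1\big)\ge1-\delta,\qquad\Pr\big(V(\mathcal S)=1\big)\le\frac{1-\alpha}{\gamma}+\delta,$$
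*where $\mathcal K$ is an $\alpha$-sample.*

*(b) For some $\nu$, the same holds when the mechanism has a Poisson crowd of size $\nu$ and the omniscient platform has one of size $\alpha\nu$, with a population in place of the cost vector.*

*Proof.* See Appendix B. ∎

Taking $\gamma=1-\varepsilon$ shows that Theorems 1 and 4 cannot hold at that budget with any $\alpha>\varepsilon$. Taking $\alpha=1/R$ and $\gamma=1/\beta$, where $R,\beta\ge1$, shows that the condition $1/R+1/\beta\le1$ given by Corollary 1(a) is necessary. In particular, neither a constant-factor larger crowd nor a constant-factor larger budget is enough by itself.

## VII. CONCLUSION

We showed that, for every monotone valuation, a constant-factor larger crowd and a slightly larger budget let a truthful-in-expectation platform match an omniscient one. For a given sensing requirement, we determined the exact trade-off between crowd and budget.

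Three questions remain open. First, the best sampling probability in Theorem 4 lies between $\varepsilon^2/4000$ and $\varepsilon$. Second, our mechanisms assume risk-neutral users, and we do not know whether a universally truthful mechanism can achieve a probability independent of $N$. Third, RIVAL uses exact optimization and exact selection probabilities, and an efficient version for structured valuations would be useful.

## APPENDIX

### A. Proof of Lemma 2

Fix the bids and write $r=(r_1,r_2)$. We first consider selections made by pool 1. Let $\Phi(v)$ be the value of (2) for pool 1 with $\mathcal Q=\{\mathcal S:V(\mathcal S)\ge v\}$. It is non-decreasing in $v$ and lies in $[0,B]$. Let $\mathcal O$ be the first affordable subset of $\mathcal A_2$, in the fixed order, with valuation $v_2$.

For a user $n$, a superscript $+$ means that $n$ is placed in the relevant pool with price $b_n$ and ticket $t_n$. A superscript $-$ means that it is left out. All other users are unchanged. This defines functions $\Phi_n^\pm$ for pool 1, values $v_n^\pm$ of $v_2$, and a set $\mathcal O_n^+$ for pool 2. Let $I_n$ indicate that pool 1, with $n$ placed in it, selects $n$ at the target $v_n^-$. Define
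$$\begin{aligned}
X_n&=b_n\mathbf 1\{n\in\mathcal O_n^+\},\\
Y_n&=b_nI_n+\Phi_n^-(v_n^-)-\Phi_n^+(v_n^-),\\
Z_n&=\Phi_n^-(v_n^+)-\Phi_n^-(v_n^-),
\end{aligned}$$
and let $D_n=X_n+Y_n+Z_n$. These variables are non-negative. Given $r$, they are independent of the class of $n$.

*Step 1: If $n$ is shared and pool 1 selects it when it bids $b\ge b_n$, then $b\le D_n$.*

At the bid $b$, the target $v$ set by pool 2 lies in $[v_n^-,v_n^+]$. The selected set contains $n$, so its charge is at least $\Phi_n^+(v)+b-b_n$. It is affordable and has minimum charge, so its charge is at most $\Phi_n^-(v)$. Hence
$$b-b_n\le\Phi_n^-(v)-\Phi_n^+(v)\le\Phi_n^-(v_n^+)-\Phi_n^+(v_n^-). \tag{6}$$

Next, suppose that $n\notin\mathcal O_n^+$. Then $v_n^+=v_n^-=v$. At a fixed target, a selected user remains selected when its price decreases, so $I_n=1$. In all cases, therefore, $b_n\le X_n+b_nI_n$. Adding this to (6) proves the claim.

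*Step 2: $\sum_n\mathbb ED_n\le24B$.*

If $n$ is in class 2, then $\mathcal O_n^+=\mathcal O$. Since $\mathcal O$ is affordable,
$$r_2\sum_n\mathbb E[X_n\mid r]=\mathbb E\Big[\sum_{n\in\mathcal O,\ n\text{ in class }2}b_n\ \Big|\ r\Big]\le B .$$
As $r_2\ge1/8$, we obtain $\sum_n\mathbb EX_n\le8B$.

If $n$ is in class 1, the target of its pool is $v_n^-$, which does not depend on $t_n$. By Lemma 1, its expected payment given $r$ and this class is $\mathbb E[Y_n\mid r]$. The main auction pays at most $B$, so $r_1\sum_n\mathbb E[Y_n\mid r]\le B$. Hence $\sum_n\mathbb EY_n\le8B$.

Finally, let $H(r)=\mathbb E[\Phi(v_2)\mid r]\in[0,B]$. This is a polynomial in $r$. Increasing $r_2$ moves probability from the idle class to class 2 for each user. Moving user $n$ in this way changes $\Phi(v_2)$ from $\Phi_n^-(v_n^-)$ to $\Phi_n^-(v_n^+)$. The product rule therefore gives
$$\frac{\partial H}{\partial r_2}=\sum_n\mathbb E[Z_n\mid r].$$
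Since $r_2$ is uniform on $[1/8,1/4]$,
$$\sum_n\mathbb EZ_n=8\,\mathbb E\big[H(r_1,1/4)-H(r_1,1/8)\big]\le8B .$$

*Step 3: Combining the two pools.*

Steps 1 and 2 apply equally to selections by pool 2, with the pools exchanged and $>$ in place of $\ge$ in the definition of $\mathcal Q$. Let $D_n'$ be the resulting variables. User $n$ is shared with probability $\sigma$, independently of $D_n$ and $D_n'$. Hence, for every $b\ge b_n$,
$$x_n(b)\le\sigma\big(\Pr(D_n\ge b)+\Pr(D_n'\ge b)\big).$$
The right side is non-increasing in $b$, so it also bounds $y_n(b)$ for $b\ge b_n$. Integrating it over $[0,\infty)$ gives
$$b_ny_n(b_n)+\int_{b_n}^\infty y_n(b)\,db\le\sigma(\mathbb ED_n+\mathbb ED_n').$$
Summing over $n$ completes the proof. ∎

### B. Proof of Theorem 5

Choose a rational $\xi\in(1-\alpha,1)$ with $\xi\le1-\alpha+\gamma\delta/2$. We use disjoint teams of $k$ users. The valuation is 1 exactly when the winners contain a whole team.

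*Cost distribution.* Take integers $m<A$ with $m/A=\xi$, and let $h=\gamma G/m$. A *pattern* is a vector $\mathbf z\in\mathbb Z_{\ge0}^k$ with $|\mathbf z|=\sum_iz_i\le m$. A team with pattern $\mathbf z$ has costs $hz_1,\dots,hz_k$, so it costs at most $\gamma G$. Define weights by $\omega(\mathbf 0)=1$ and
$$(A-|\mathbf z|)\,\omega(\mathbf z)=\sum_{i=1}^k\sum_{s=0}^{z_i-1}\omega(s,\mathbf z_{-i}),\qquad\mathbf z\ne\mathbf 0. \tag{7}$$

Let $W_j=\sum_{|\mathbf z|\le j}\omega(\mathbf z)$. When (7) is summed over $|\mathbf z|=j$, each pattern with a smaller total appears exactly $k$ times on the right. Thus $(A-j)(W_j-W_{j-1})=kW_{j-1}$, and
$$W\triangleq W_m=\prod_{j=1}^m\Big(1+\frac k{A-j}\Big)\longrightarrow(1-\xi)^{-k}$$
as $m,A\to\infty$ with $m/A=\xi$. For each $k$, fix $m$ and $A$ with $W\ge(1-\xi)^{-k}/2$. Since $\alpha>1-\xi$, we have $\alpha^kW\to\infty$ as $k\to\infty$. Each team independently receives pattern $\mathbf z$ with probability $\omega(\mathbf z)/W$.

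*Payment bound.* Fix one team and the costs of all users outside it. Let $e_i(\mathbf z)$ be the probability that its $i$th member wins, and let $u_i(\mathbf z)\ge0$ be that member's expected utility. A member can overstate its cost by $h$, so truthfulness gives
$$u_i(s,\mathbf z_{-i})\ge u_i(s+1,\mathbf z_{-i})+h\,e_i(s+1,\mathbf z_{-i}).$$
Hence $u_i(\mathbf z)\ge h\sum_{s>z_i}e_i(s,\mathbf z_{-i})$, where the sum ranges over patterns. The expected payment to the team is therefore at least
$$\frac hW\sum_{\mathbf z}\sum_ie_i(\mathbf z)\Big(z_i\,\omega(\mathbf z)+\sum_{s<z_i}\omega(s,\mathbf z_{-i})\Big).$$
Each $e_i(\mathbf z)$ is at least the probability that the whole team wins. By (7), the expression is at least $hA=\gamma G/\xi$ times the probability that the team has a nonzero pattern and wins in full. Summing over the teams and using the budget, we obtain
$$\Pr(\text{some team with a nonzero pattern wins in full})\le\frac\xi\gamma\le\frac{1-\alpha}\gamma+\frac\delta2. \tag{8}$$

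*Part (a).* Use $L=\lfloor\delta W/2\rfloor$ teams. Some team has the zero pattern with probability at most $\delta/2$. With (8), this gives the bound on $\Pr(V(\mathcal S)=1)$ on average, and hence for some cost vector. For every such vector, the omniscient platform fails with probability $(1-\alpha^k)^L$. This is at most $\delta$ for large $k$.

*Part (b).* Fix $k$ with $\exp(-\delta\alpha^kW/4)<\delta$. For small $\mu>0$, use $L=\lfloor\delta W/(4\mu^k)\rfloor$ teams and let $\nu=Lk\mu$. A user's attribute is a uniformly random team and position. Its cost is given by that team's pattern, so the random patterns define a random population. The valuation is 1 when the winners fill all positions of some team. Call a team *complete* if every position has a user.

In the smaller crowd, each position has a Poisson number of users with mean $\alpha\mu$. As $\mu\to0$, the probability that no team is complete tends to $\exp(-\delta\alpha^kW/4)<\delta$.

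In the larger crowd, the expected number of complete teams is at most $L\mu^k\le\delta W/4$. Hence some complete team has the zero pattern with probability at most $\delta/4$. Some complete team has two users in one position with probability at most $Lk\mu^{k+1}$, which is below $\delta/4$ for small $\mu$.

Condition on any attributes for which no complete team has such a duplicate, and on the patterns of the incomplete teams. The complete teams still have independent patterns with the distribution above, so (8) applies to them. The mechanism therefore succeeds with probability at most $(1-\alpha)/\gamma+\delta$ on average, and hence for some population. ∎
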